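# When Longer Lists Raise Every Student's Match Probability: Stable Matching with Arbitrary Priorities in Large Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faenza and Vuorinen showed that under Serial Dictatorship, in a large uniform random market with single-seat schools, longer preference lists raise the match probability of every student as long as students do not outnumber seats. They asked what happens under other mechanisms. We answer this question for Deferred Acceptance, and hence for every stable mechanism, with arbitrary school priorities. Throughout, lists are drawn independently after priorities are fixed, and the number of schools is large compared with capacities and list lengths.

Having as many seats as students is no longer enough: longer lists can drive a student's match probability to zero. A small surplus of seats restores the conclusion for all priority profiles at once. Suppose capacities are bounded and each student samples schools with her own weights, all within a bounded factor of uniform. Then $O(1/d)$ spare seats per school ensure that lengthening lists beyond $d$ weakly raises every student's match probability.

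For uniformly random lists and $q$ seats per school, we show that the surplus per school needed for this guarantee is $\Theta\big(d^{-1}(1+\sqrt{q/\log(d+1)})\big)$, uniformly in $q$ and $d$. The surplus needed for all list lengths is at most $0.4\sqrt q$. As $q\to\infty$ it is $(c^*+o(1))\sqrt q$, for an explicit constant $c^*\approx0.252$.

## 1 Introduction

School districts often limit the number of schools that an applicant may list. Raising the limit gives each student more chances to be admitted, but it also makes each school harder to enter. Under a stable mechanism the total number of matches cannot fall. The total can hide losses, however, and a planner would like to know whether some students become more likely to end up with no school.

Faenza and Vuorinen [2025] studied this question student by student. They considered Serial Dictatorship with $n$ single-seat schools and uniformly random lists, and showed that for large $n$ each of the first $n$ students gains from longer lists. They concluded that such markets should use long lists whenever demand does not exceed supply, and left other mechanisms as an open question.

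Serial Dictatorship is the special case of Deferred Acceptance [Gale and Shapley 1962] in which all schools rank students identically. In practice, rankings differ because of neighborhoods, siblings, tests and separate lotteries. Students can then displace one another in both directions, and there is no order of students along which to run a differential equation. In this paper we treat all priority profiles.

### 1.1 Our Contributions

All results below hold for fixed capacities and list lengths, when the number of schools is large enough. The *surplus* of a market is the number of seats minus the number of students, divided by the number of schools.

**1. Balanced markets.** With zero surplus, the conclusion of Faenza and Vuorinen fails under Deferred Acceptance, even for uniformly random lists. For every capacity there are priorities under which one student's match probability falls from at least $1/e$ to nearly $0$ as lists grow (Proposition 5).

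**2. General markets.** Our main result is that a surplus of order $1/d$ makes every extension of lists of length $d$ weakly beneficial to every student, whatever the priorities (Theorem 1). Schools may have different capacities and students may have different tastes, provided both vary within fixed bounds.

**3. The order of the required surplus.** For uniformly random lists and $q$ seats per school, we determine the required surplus up to absolute constants, for all $q$ and $d$ (Theorem 4). In particular, the rate $1/d$ cannot be improved.

**4. A square-root law.** In the same uniform markets, a surplus of $0.4\sqrt q$ works for all list lengths (Theorem 2). With 100 seats per school, it is enough that 4% of the seats are spare. We also find the optimal constant as $q\to\infty$ (Theorem 3).

The main tool is a comparison principle (Theorem 8). It reduces the comparison for all students and all priorities to two inequalities per school, which involve only the total number of applications that the school receives.

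### 1.2 Organization of the Paper

Section 2 presents the random market, a continuous model that approximates it, and the results. Section 3 contains the proofs, and Section 4 concludes. Three lemmas on the Poisson distribution are proved in Appendix A.

### 1.3 Related Literature

The closest work is Faenza and Vuorinen [2025], from which we take the question and the asymptotic regime. Their theorem needs no surplus, so it is not a special case of ours.

Random markets with short lists were studied by Immorlica and Mahdian [2015]. Kanoria, Min and Qian [2020] and Potukuchi and Singh [2024] describe how ranks and the number of unmatched agents depend on list length when priorities are independent and uniform. The former show that a balanced one-to-one market leaves a fraction of roughly $e^{-\sqrt d}$ unmatched. This is the phenomenon behind Proposition 5(i). Arnosti [2023] compares tie-breaking lotteries for students with different list lengths. Mukhopadhyay et al. [2026] simulate longer lists in a model calibrated to New York City and find effects that vary across districts. We know of no earlier student-by-student guarantee for longer lists that covers arbitrary priorities.

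Our continuous model is a version of the Poisson model of Arnosti [2022]. His proof of uniqueness through a rural hospital theorem is the idea behind Step 1 of the proof of Theorem 6. Local descriptions of stable matchings appear in Hassidim, Mansour and Vardi [2013], Allman et al. [2025], and Aguiar and Hong [2026]. The last of these also squeezes the outcome between two boundary conditions on a tree, as we do. We need a version that is uniform over priority profiles, and we prove it in full. Our bound on the demand of students with low admission chances is in the spirit of the feasibility constraints of Border [1991].

### 1.4 Notation

We write $[k]=\{1,\dots,k\}$, and $\Phi,\varphi$ for the standard normal distribution function and density. The relation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. Inequalities and powers of vectors are coordinatewise.

For a capacity $q$, let $G(\lambda)=\mathbb P(\mathrm{Pois}(\lambda)\ge q)$ and
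$$\bar G=1-G,\qquad g=G',\qquad h=g/\bar G,\qquad L(\lambda)=\int_\lambda^\infty\bar G,\qquad R(\lambda)=\int_0^\lambda G=\lambda-q+L(\lambda).$$
A school with $\mathrm{Pois}(\lambda)$ applicants has, in expectation, $L(\lambda)$ empty seats and $R(\lambda)$ rejections. A subscript $j$ on these functions means that the capacity is $q_j$.

The Gamma density $g(\lambda)=\lambda^{q-1}e^{-\lambda}/(q-1)!$ is log-concave. Hence $G$ and $\bar G$ are log-concave and $h$ is nondecreasing. Together with the meaning of $L$ and Markov's inequality, this gives, for $0<t\le\lambda$ and $k>0$,
$$\bar G\le L\le\min\{q,1/h\}\,\bar G,\qquad \bar G(\lambda)\le\bar G(t)\bar G(\lambda-t)\le\frac qt\,\bar G(\lambda-t),\qquad \int_0^\lambda G^k\le\frac{G(\lambda)^{k+1}}{k\,g(\lambda)}.\tag{1}$$
We also use Stirling's bounds and the classical fact that $\mathbb P(\mathrm{Pois}(q)\le q-1)$ increases from $1/e$ to $1/2$ [Teicher 1955]:
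$$\frac{\sqrt q}{e}\le\max_\lambda\lambda g(\lambda)=qg(q)=L(q)=R(q)\le\sqrt{\frac q{2\pi}}<0.4\sqrt q,\qquad \frac1e\le\bar G(q)\le\frac12.\tag{2}$$

## 2 Models and Results

### 2.1 A Discrete Random Market Model

**Model description.** Fix $Q\in\mathbb N$ and $W\ge1$. A *$(Q,W)$-market* has $n$ schools and $m\ge1$ students. School $j$ has $q_j\in[Q]$ seats and an arbitrary strict priority order $\succ_j$ over all students. Student $i$ has a probability vector $p_i$ over the schools, with
$$\frac1{Wn}\le p_{ij}\le\frac Wn.$$
The surplus is $s=\frac1n\big(\sum_jq_j-m\big)$, and we always assume $s\ge0$. The market is *uniform with capacity $q$* if $p_{ij}=1/n$ and $q_j=q$ for all $i,j$.

Given a list length $d$, student $i$ draws schools independently from $p_i$, skipping repeats, until she has $d$ of them. She lists them in the order drawn. Different students draw independently.

All stable matchings match the same set of students [Roth 1986]. Let $M_i^d$ be the indicator that student $i$ belongs to this set.

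**Main results.**

**Theorem 1.** *Let $d<\ell$, and let $n$ be large enough in terms of $Q,W,\ell$. In every $(Q,W)$-market with $n$ schools and surplus $s\ge13\,W^2Q^{3/2}/d$,*
$$\mathbb P(M_i^\ell=1)\ge\mathbb P(M_i^d=1)\quad\text{for every student }i.\tag{3}$$

In uniform markets we can cover all list lengths.

**Theorem 2.** *Let $d<\ell$, and let $n$ be large enough in terms of $q,\ell$. Then (3) holds in every uniform market with $n$ schools, capacity $q$ and surplus $s\ge0.4\sqrt q$. For $q=1$ it suffices that $s\ge0.22$.*

To state the sharp results, define the *critical surplus* $s^*(q,d)$ as the infimum of the $\sigma\ge0$ with the following property. For every $\ell\ge d$ and all large enough $n$, we have $\mathbb P(M_i^{\ell+1}=1)\ge\mathbb P(M_i^\ell=1)$ for every student in every uniform market with $n$ schools, capacity $q$ and surplus at least $\sigma$. Note that $s^*(q,d)$ is nonincreasing in $d$.

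Let $\mathcal L(w)=\varphi(w)-w(1-\Phi(w))$. Let $w^*\approx0.339$ be the unique root in $[0,1]$ of
$$\Phi(w)^2=\Phi(-\mathcal L(w)),$$
and put $c^*=\mathcal L(w^*)\approx0.252$.

**Theorem 3.** $\displaystyle\lim_{q\to\infty}s^*(q,1)/\sqrt q=c^*$.

**Theorem 4.** *For all $q,d\in\mathbb N$, with absolute implied constants,*
$$s^*(q,d)\asymp\frac1d\left(1+\sqrt{\frac q{\log(d+1)}}\right).$$

Without a surplus, the loss can be nearly total.

**Proposition 5.**

(i) *For every $q$ there is a sequence of uniform markets with capacity $q$ and $m=qn$, each with a student $i$, such that*
$$\lim_{n\to\infty}\mathbb P(M_i^1=1)\ge\frac1e\qquad\text{and}\qquad\lim_{d\to\infty}\lim_{n\to\infty}\mathbb P(M_i^d=1)=0.$$

(ii) *We have $s^*(1,5)\ge0.04$. Hence $0.04\le s^*(1,1)\le0.22$.*

Under Serial Dictatorship with $q=1$, the double limit for the last student is $1/2$ [Faenza and Vuorinen 2025]. There, a fraction of order $1/d$ of the seats stays empty, so $d$ attempts find one with constant probability. Diverse priorities fill the seats much faster, which harms a student who can only obtain a seat that nobody else takes.

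### 2.2 A Continuous Market Model

**Description.** A student who is rejected by each school independently with probability $z$ sends, on average,
$$a_d(z)=1+z+\dots+z^{d-1}$$
applications. Given a vector $z\in[0,1]^m$, we arrange the expected applications to school $j$ along a line in priority order. Student $i$ occupies the interval $I_{ij}$ traced by
$$\lambda_{ij}(t)=\sum_{k\succ_ji}p_{kj}a_d(z_k)+t\,p_{ij}a_d(z_i),\qquad t\in[0,1].$$
These intervals tile $[0,\Lambda_j(z)]$, where $\Lambda_j(z)=\sum_ip_{ij}a_d(z_i)$ is the *load* of school $j$. The resulting rejection probabilities are
$$F_d(z)_i=\sum_jp_{ij}\int_0^1G_j(\lambda_{ij}(t))\,dt.$$

The map $F_d$ is nondecreasing in $z$ and in $d$. Since $g_j\le1$ and $m\le Qn$, it is $d^2WQ$-Lipschitz in the maximum norm. Its iterates from $0$ increase to a fixed point $r$, which we call the *rejection vector*. All loads are at most $dWQ$, so $0<r_i\le1-e^{-dWQ}$.

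**Conservation of seats.** By the definition of $F_d$,
$$a_d(z_i)\,(1-F_d(z)_i)=\sum_j\int_{I_{ij}}\bar G_j.\tag{4}$$
Summing over $i$ and using $a_d(z_i)(1-z_i)=1-z_i^d$ gives
$$\frac1n\sum_jL_j(\Lambda_j(z))=s+\frac1n\sum_iz_i^d+\frac1n\sum_ia_d(z_i)\,(F_d(z)_i-z_i).\tag{5}$$
At $z=r$ the last sum vanishes. The identity then says that empty seats equal spare seats plus unmatched students.

### 2.3 From Continuous to Discrete

**Theorem 6.** *Fix $d,Q,W$. As $n\to\infty$, we have $\max_i|\mathbb P(M_i^d=0)-r_i^d|\to0$, uniformly over $(Q,W)$-markets with $n$ schools.*

From now on, $r$ and $\Lambda_j$ denote the rejection vector and its loads for length $d$, and $\tilde r$ and $\tilde\Lambda_j$ denote those for length $d+1$. We have $\tilde r\ge r$ and
$$\Delta_j:=\tilde\Lambda_j-\Lambda_j>0.$$

An additive approximation cannot compare two probabilities that both tend to zero, as happens for students with very high priority. The next lemma covers these students too.

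**Lemma 7.** *Fix $d,Q,W$ and $\theta>d/(d+1)$. For $n$ large enough, in every $(Q,W)$-market with $n$ schools and $\tilde r\le r^\theta$, all students satisfy $\mathbb P(M_i^{d+1}=1)\ge\mathbb P(M_i^d=1)$.*

Our comparison principle is stated in terms of the increasing function
$$K=-\log(-\log G).$$
Note that $K(\lambda')-K(\lambda)\le\eta$ is equivalent to $G(\lambda')\le G(\lambda)^\theta$ with $\theta=e^{-\eta}$.

**Theorem 8.** *Let $0<\eta\le\log(1+1/d)$. Suppose that every school satisfies*
$$K_j((d+1)\Delta_j)-K_j(d\Delta_j)\le\eta,\tag{A}$$
*and that every school with $q_j\ge2$ and $\Lambda_j>d\Delta_j$ satisfies*
$$\min\big\{K_j(\tilde\Lambda_j)-K_j(\Lambda_j),\ \Delta_jK_j'(\tilde\Lambda_j)\big\}\le\eta.\tag{B}$$
*Then $\tilde r\le r^\theta$ for $\theta=e^{-\eta}$.*

We call the step from $d$ to $d+1$ *safe* for a class of $(Q,W)$-markets if these hypotheses hold throughout the class with a single $\eta<\log(1+1/d)$. By Lemma 7, a safe step lowers nobody's match probability when $n$ is large.

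### 2.4 Implications and Extensions

**Lotteries.** Theorems 1 and 2 hold for each priority profile. They therefore apply to any tie-breaking lottery that is independent of the lists, even after its outcome is revealed. In Theorem 1, priorities may also depend on the vectors $p_i$, as when students favor nearby schools and have priority there.

**Serial Dictatorship with multiple seats.** Faenza and Vuorinen conjectured that (3) holds for the first $qn$ students under Serial Dictatorship in large uniform markets. Later students do not affect earlier ones, so Theorem 2 proves (3) for the first $(q-0.4\sqrt q)n$ students. We do not address the remaining positions.

### 2.5 Discussion of the Discrete Model

Students report truthfully and use the full length of the list. We measure only the probability of being matched, and the probability of obtaining a first choice can still fall.

The constant in Theorem 1 is not optimized, and that theorem is informative only when $d$ is large compared with $W^2\sqrt Q$. The square-root law is proved only for uniform markets. We give no explicit bound on how large $n$ must be, but the bound does not depend on the priorities or on the student.

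## 3 Proofs of Main Results

### 3.1 Connections Between the Discrete and Continuous Markets

In this subsection, implied constants depend only on $d,Q,W$ and, in Step 3, on $T$.

*Proof of Theorem 6.*

**Step 1: the continuous model forgets its starting point.** Let $x^{(t)}$ and $y^{(t)}$ be the iterates of $F_d$ from the all-zero and all-one vectors. The first sequence increases, the second decreases, and $x^{(t)}\le r\le y^{(t)}$. Put
$$A_t=\sum_j\big(\Lambda_j(y^{(t)})-\Lambda_j(x^{(t)})\big)=\sum_i\big(a_d(y_i^{(t)})-a_d(x_i^{(t)})\big).$$
Subtract (5) at $y^{(t)}$ from (5) at $x^{(t)}$. Since $-L_j'=\bar G_j\ge e^{-dWQ}$ on $[0,dWQ]$, we get
$$e^{-dWQ}A_t\le d\sum_i\big(x_i^{(t+1)}-x_i^{(t)}+y_i^{(t)}-y_i^{(t+1)}\big).$$
The right sides sum over $t$ to at most $dm$, and $A_t$ is nonincreasing. Hence $A_{T-1}=O(n/T)$. Replacing $x^{(T-1)}$ by $y^{(T-1)}$ moves each point $\lambda_{ij}(t)$ by at most $WA_{T-1}/n$, so
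$$\|y^{(T)}-x^{(T)}\|_\infty=O(1/T).\tag{6}$$

**Step 2: local bounds in the discrete market.** Run student-proposing Deferred Acceptance. For a school $j$ on the list of $i$, call the pair $(i,j)$ *closed* if at least $q_j$ students $k\succ_ji$ apply to $j$ during the run.

An applicant is eventually rejected exactly when her pair is closed. So a student applies to a listed school exactly when all her earlier pairs are closed. She is unmatched exactly when all her pairs are closed.

The set of closed pairs is therefore a fixed point of the following monotone map $\Psi$. A pair $(i,j)$ lies in $\Psi(B)$ if at least $q_j$ students $k\succ_ji$ list $j$ and have $(k,j')\in B$ for every $j'$ that they list before $j$. Thus the set of closed pairs contains $\Psi^T(\emptyset)$ and is contained in $\Psi^T(\text{all pairs})$.

Whether the pairs of $i$ belong to these two sets depends only on the neighborhood of $i$ of radius $2T+1$ in the bipartite graph of lists. Here vertices carry their names and edges carry their list positions.

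**Step 3: approximation by a tree.** Fix $T$ and consider the following random tree.

- The root $i$ draws $d$ schools independently from $p_i$.
- For each student $k$ and position $b\in[d]$, a vertex named $j$ has an independent $\mathrm{Pois}(p_{kj})$ number of children named $k$ who list it in position $b$.
- Each such child draws her other $d-1$ schools independently from $p_k$, as new vertices.

Up to depth $2T+1$ the tree has expected size $O(1)$, so it has at most $n^{1/3}$ vertices with probability $1-O(n^{-1/3})$.

Explore, breadth first from $i$, the graph formed by the first $d$ draws of each student. These $md$ draws are independent. Processing a school reveals which draws equal it, and processing a student reveals her remaining draws.

Suppose at most $n^{1/3}$ vertices have been found. The unrevealed draws are independent and conditioned only to avoid the processed schools. This changes their other probabilities by a factor $1+O(n^{-2/3})$. The students already found contribute total rate $O(n^{-2/3})$ to any school. When a student is processed, a draw repeats a school already found with probability $O(n^{-2/3})$. Also, $\mathrm{Bernoulli}(p)$ and $\mathrm{Pois}(p)$ variables can be coupled to differ with probability at most $p^2$.

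Each step can therefore be coupled with the tree with error $O(n^{-2/3})$, and the whole exploration with error $O(n^{-1/3})$. The expected number of students with a repeat among their first $d$ draws is $O(1)$. Their replacement draws meet the explored schools with probability $O(n^{-2/3})$, so the coupling also holds for the actual lists.

On the tree, suppose that a student named $k$ has each pair with a child school in $B$ independently with probability $z_k$. By Poisson thinning, a school $j$ has $\mathrm{Pois}(p_{kj}a_d(z_k))$ children named $k$ whose earlier pairs all lie in $B$. So $\Psi$ acts on these probabilities by
$$z\mapsto\Big(\sum_jp_{ij}G_j(\lambda_{ij}(0))\Big)_i.$$
This map is within $dW/n$ of the Lipschitz map $F_d$. The $d$ subtrees of the root are independent, so
$$(x_i^{(T)})^d-O(n^{-1/3})\le\mathbb P(M_i^d=0)\le(y_i^{(T)})^d+O(n^{-1/3}).$$
Let $n\to\infty$ and then $T\to\infty$, and use (6). ∎

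*Proof of Lemma 7.* We first show that
$$\mathbb P(M_i^{d+1}=0)\le C\,r_i\,\mathbb P(M_i^d=0)\tag{7}$$
for a constant $C=C(d,Q,W)$.

A *filling* of a set $S$ of schools assigns to each $j\in S$ a set of $q_j$ students ranked above $i$ at $j$, with all these sets disjoint. Let $q(S)=\sum_{j\in S}q_j$, and let $\omega(S)$ be $n^{-q(S)}$ times the number of fillings.

Let the list length be $k\in\{d,d+1\}$. Condition on $S$ being the set of schools listed by $i$, an event of probability $\asymp n^{-k}$. If $i$ is unmatched, stability gives a filling in which every student lists her assigned school. By a union bound, this has probability $O(\omega(S))$.

Conversely, fix a filling. Consider the event that its students list their assigned schools first, and that no other student except $i$ lists a school of $S$ first. This event leaves $i$ unmatched and has probability at least $(Wn)^{-q(S)}(1-kW/n)^{Qn}$. Different fillings give disjoint events. Therefore
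$$\mathbb P(M_i^k=0)\asymp n^{-k}\sum_{|S|=k}\omega(S).$$

Since $\omega(S\cup\{j\})\le\omega(S)\,\omega(\{j\})$ for $j\notin S$, it remains to show that $\frac1n\sum_j\omega(\{j\})=O(r_i)$. If $b$ students are ranked above $i$ at $j$, then $\omega(\{j\})\le(b/n)^{q_j}$ and $b/(Wn)\le\lambda_{ij}(0)\le dWQ$. As $G_j(\lambda)\ge e^{-\lambda}\lambda^{q_j}/q_j!$, we get $\omega(\{j\})=O(G_j(\lambda_{ij}(0)))$. Averaging over $j$ proves (7).

If $r_i\le1/C$, then (7) gives the lemma. Otherwise $r_i$ lies in $[1/C,1-e^{-dWQ}]$. On this interval
$$r_i^d-\tilde r_i^{\,d+1}\ge r_i^d-r_i^{\theta(d+1)}$$
is bounded below by a positive constant, and Theorem 6 gives the lemma. ∎

### 3.2 Continuous Market

We need two properties of $K$, proved in Appendix A.

**Lemma 9.**

(i) *The function $\lambda K'(\lambda)$ is strictly increasing. For $\lambda<(q!)^{1/q}$ it is at most $1/\log\big((q!)^{1/q}/\lambda\big)$.*

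(ii) *There is $\xi\in(0,\infty]$ such that $K'$ strictly decreases on $(0,\xi)$ and strictly increases on $(\xi,\infty)$. If $q=1$, then $\xi=\infty$. Moreover $K'(\lambda)\to1$ as $\lambda\to\infty$.*

By part (i), the function
$$\lambda\mapsto K(\lambda+\lambda/d)-K(\lambda)=\int_1^{1+1/d}t\lambda K'(t\lambda)\,\frac{dt}t\tag{8}$$
is strictly increasing. In particular, the left side of (A) increases with $\Delta_j$.

*Proof of Theorem 8.* Fix a school and drop its subscript. We claim that
$$G\big(\lambda+\min\{\lambda/d,\Delta\}\big)\le G(\lambda)^\theta\qquad\text{for }0\le\lambda\le\Lambda.\tag{9}$$
For $\lambda\le d\Delta$, this follows from (A) and the monotonicity of (8).

For $d\Delta<\lambda\le\Lambda$, we must show that $D(\lambda):=K(\lambda+\Delta)-K(\lambda)\le\eta$. By Lemma 9(ii), $D'$ is negative below $\xi-\Delta$, increasing between $\xi-\Delta$ and $\xi$, and positive above $\xi$. So it changes sign at most once, from negative to positive.

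If $D'(\lambda)\le0$, then $D(\lambda)\le D(d\Delta)\le\eta$ by (A). Otherwise $q\ge2$, $D(\lambda)\le D(\Lambda)$ and $D'(\Lambda)>0$. The last inequality and Lemma 9(ii) give $K'\le K'(\tilde\Lambda)$ on $[\Lambda,\tilde\Lambda]$. Thus the minimum in (B) equals $D(\Lambda)$, and (9) follows.

Now let $z$ be any vector with $z\le\tilde r$ and $z\le r^\theta$. Let $\lambda_{ij}(t)$ be the points defined by $(d,r)$, and let $\hat\lambda_{ij}(t)$ be those defined by $(d+1,z)$.

Since $z\le\tilde r$ and $a_{d+1}(\tilde r_k)\ge a_d(r_k)$ for every $k$, we have
$$\hat\lambda_{ij}(t)\le\lambda_{ij}(t)+\Delta_j.$$
Since $\theta\ge d/(d+1)$, we also have
$$a_{d+1}(z_k)\le a_{d+1}\big(r_k^{d/(d+1)}\big)=\frac{1-r_k^d}{1-r_k^{d/(d+1)}}\le\frac{d+1}d\,a_d(r_k),$$
where the last step uses the concavity of $x^{d/(d+1)}$. Hence $\hat\lambda_{ij}(t)\le(1+1/d)\lambda_{ij}(t)$. By (9) and Jensen's inequality,
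$$F_{d+1}(z)_i\le\sum_jp_{ij}\int_0^1G_j(\lambda_{ij}(t))^\theta\,dt\le r_i^\theta.$$
Monotonicity also gives $F_{d+1}(z)\le\tilde r$. So both bounds hold for all iterates of $F_{d+1}$ from $0$, and hence for their limit $\tilde r$. ∎

To apply Theorem 8 we must bound $\Delta_j$. Subtracting the two instances of (5) and using $\tilde r\ge r$ gives
$$\frac1n\sum_j\int_{\Lambda_j}^{\tilde\Lambda_j}\bar G_j=\frac1n\sum_i\big(r_i^d-\tilde r_i^{\,d+1}\big)\le J:=\frac1n\sum_ir_i^d(1-r_i).\tag{10}$$
We will bound $J$ using the inequality
$$x^d(1-x)\le\frac{a_d(x)}{d^2}\min\big\{x,\ \sqrt6\,x^{d/2}\big\}\qquad(0<x<1).\tag{11}$$

For the first bound in (11), the AM–GM inequality gives $a_d(x)\ge d\,x^{(d-1)/2}$. Hence $d^2x^{d-1}(1-x)\le a_d(x)^2(1-x)\le a_d(x)$.

For the second, write $x=e^{-c/d}$. Then $1-x\le c/d$, so
$$\frac{x^d(1-x)}{a_d(x)}\le\frac{x^{d/2}}{d^2}\cdot\frac{c^2}{2\sinh(c/2)},$$
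and $2\sinh(c/2)\ge c+c^3/24\ge c^2/\sqrt6$.

### 3.3 Discrete Market: Sufficient Surplus

*Proof of Theorem 1.* The hypothesis persists as $d$ increases, so it suffices to show that the step from $d$ to $d+1$ is safe. By (1) and (5),
$$\frac1n\sum_j\bar G_j(\Lambda_j)\ge\frac1n\sum_j\bar G_j(\tilde\Lambda_j)\ge\frac sQ.$$
The bounds on $p_{ij}$ give $\max_j\Delta_j\le W^2\min_j\Delta_j$. So (10) yields $\max_j\Delta_j\le W^2QJ/s$.

We next show that students with low admission chances send few applications in total. Fix $t>0$, let $S=\{i:1-r_i\le t\}$, and put
$$A=A(t)=\frac1n\sum_{i\in S}a_d(r_i).$$
At each school $j$, the intervals of the students in $S$ have total length at least $A/W$. A part of length at least $A/(2W)$ therefore lies to the left of $\Lambda_j-A/(2W)$. On that part, (1) gives $\bar G_j\ge\frac A{2WQ}\bar G_j(\Lambda_j)$. Summing (4) over $S$, we obtain
$$tA\ge\frac A{2W}\cdot\frac A{2WQ}\cdot\frac sQ,\qquad\text{so}\qquad A(t)\le\frac{4W^2Q^2t}s.$$

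By (11) and $r_i^{d/2}\le e^{-d(1-r_i)/2}$,
$$J\le\frac{\sqrt6}{d^2}\int_0^\infty A(t)\,\frac d2\,e^{-td/2}\,\mathrm dt\le\frac{8\sqrt6\,W^2Q^2}{s\,d^3}.$$
Hence, for every school,
$$d\Delta_j\le\frac{8\sqrt6\,W^4Q^3}{s^2d^2}\le\frac{8\sqrt6}{169}<\frac18.$$

By Lemma 9(i), $\lambda K_j'(\lambda)\le1/2$ for $\lambda\le1/8$. By Lemma 9(ii), it follows that $K_j'\le4$ on $[1/8,\infty)$. Together these give $\Delta_jK_j'(\lambda)\le1/(2d)$ for all $\lambda\ge d\Delta_j$. Thus (A) and (B) hold with $\eta=1/(2d)<\log(1+1/d)$. ∎

**Uniform markets.** In the rest of Section 3 the market is uniform. All schools then have the same load, and we drop the subscript $j$.

By (4), $\frac1n\sum_ia_d(r_i)r_i=R(\Lambda)$. Let $I=\int_\Lambda^{\tilde\Lambda}\bar G$. Then (10) and (11) give
$$d^2I\le R(\Lambda)=R(\tilde\Lambda)-\Delta+I.$$
Since $I\ge\Delta\,\bar G(\tilde\Lambda)$, we get $\Delta\le R(\tilde\Lambda)/\big(1+(d^2-1)\bar G(\tilde\Lambda)\big)$. In particular,
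$$\bar G(\tilde\Lambda)\ge0.36\quad\Longrightarrow\quad d\Delta\le\begin{cases}R(\tilde\Lambda),&d=1,\\0.962\,R(\tilde\Lambda),&d\ge2.\end{cases}\tag{12}$$

The following lemma is proved in Appendix A.

**Lemma 10.** *For all $q,d$ there is $\eta<\log(1+1/d)$ such that (A) holds whenever $d\Delta\le0.4\sqrt q$. If $q$ exceeds an absolute constant, the same is true whenever $d\Delta\le\sqrt q$.*

*Proof of Theorem 2.* We show that every step is safe. If $s\ge0.4\sqrt q$, then $L(\tilde\Lambda)\ge s>L(q)$ by (5) and (2), so $\tilde\Lambda\le q$. This is the only consequence of the hypothesis that we use.

By (2), $\bar G(\tilde\Lambda)\ge1/e>0.36$. So (12) gives $d\Delta\le R(\tilde\Lambda)\le0.4\sqrt q$, and Lemma 10 gives (A).

For (B), put $y=G(\tilde\Lambda)\le1-1/e$. At the point $\tilde\Lambda$ we have
$$d\Delta K'\le RK'=\frac{gR}{y\log(1/y)}.$$
By (1), $gR\le y^2$. Since $R(\lambda)/\lambda$ is increasing, (2) also gives $gR\le R(q)^2/q\le1/(2\pi)$.

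If $y\le0.4$, the first bound gives $RK'\le0.44$. Otherwise $y\log(1/y)\ge0.289$, and the second gives $RK'\le0.56$. So (B) holds with $\eta=0.56/d<\log(1+1/d)$.

Now let $q=1$ and $s\ge0.22$. Only (A) is needed, and $L(\lambda)=e^{-\lambda}$. Put $y=2^{-1/(d+1/2)}$. By (5) and $\tilde r\ge r$,
$$e^{-\tilde\Lambda}-ye^{-\Lambda}\ge(1-y)s-\frac1n\sum_ir_i^d(y-r_i)\ge(1-y)s-(1-s)\frac{y^{d+1}d^d}{(d+1)^{d+1}}.$$
We have $y^{d+1}=\sqrt y/2$, $\ 1-y\ge\sqrt y\log(1/y)$ and $(1+1/d)^{d+1/2}\ge e$. Therefore
$$\frac{y^{d+1}d^d}{(1-y)(d+1)^{d+1}}\le\frac{d+1/2}{2e\log2\,\sqrt{d(d+1)}}<0.282<\frac{0.22}{0.78}.$$
It follows that $e^{-\tilde\Lambda}\ge ye^{-\Lambda}$, that is, $\Delta\le\log(1/y)$.

Let $y_0\in(0,1)$ solve $y_0^d+y_0^{d+1}=1$. At $\Delta=\log(1/y_0)$ we have $G(d\Delta)=y_0^{d+1}$ and $G((d+1)\Delta)=y_0^d$, so the left side of (A) equals $\log(1+1/d)$. By AM–GM, $y^d+y^{d+1}>1$, so $y>y_0$. Strict monotonicity of (8) shows that the step is safe. ∎

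*Proof of the upper bound in Theorem 3.* Let $f(w)=\Phi(w)^2-\Phi(-\mathcal L(w))$. On $[0,1]$,
$$f'=2\Phi\varphi-\varphi(\mathcal L)(1-\Phi)\ge\varphi(1)-\varphi(0)/2>0.$$
Also $f(0)\approx-0.095$ and $f(0.35)\approx0.0035$. So $w^*$ is well defined and lies in $(0,0.35)$.

By the central limit theorem and Stirling's formula, at $\lambda=q+w\sqrt q$ we have
$$G\to\Phi(w),\qquad\sqrt q\,g\to\varphi(w),\qquad L/\sqrt q\to\mathcal L(w)\tag{13}$$
as $q\to\infty$, locally uniformly in $w$.

Fix $c>c^*$, and choose $w_0\in(0,w^*)$ with $\mathcal L(w_0)<c$. Let $q$ be large in terms of $c$, and suppose $s\ge c\sqrt q$. Then $L(\tilde\Lambda)\ge s$ forces $\tilde\Lambda\le q+w_0\sqrt q$, for every $d$. The case $\tilde\Lambda\le q$ was treated in the previous proof. So let $\tilde\Lambda=q+w\sqrt q$ with $0\le w\le w_0$.

Since $\Phi(0.35)\approx0.6368$ and $\mathcal L(0.35)\approx0.2481$, (13) gives
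$$\bar G(\tilde\Lambda)\ge0.36,\qquad R(\tilde\Lambda)\le0.6\sqrt q,\qquad K'(\tilde\Lambda)\le1.39/\sqrt q.$$
Condition (A) follows from (12) and Lemma 10. For $d\ge2$, condition (B) follows from
$$d\Delta K'(\tilde\Lambda)\le0.962\cdot0.6\cdot1.39<0.81<d\log(1+1/d).$$

For $d=1$, (12) gives $\Lambda\ge\tilde\Lambda-R(\tilde\Lambda)=q-L(\tilde\Lambda)$. By (13) and $f(w)\le f(w_0)<0$,
$$G(\Lambda)\ge G(\tilde\Lambda)^2+|f(w_0)|/2.$$
As $G(\tilde\Lambda)\in[0.5,0.64]$, the difference $K(\tilde\Lambda)-K(\Lambda)$ is at most a constant smaller than $\log2$. Every step is thus safe, and $s^*(q,1)\le c\sqrt q$. ∎

For $d\ge14$, define
$$v=5/d,\qquad\zeta=\bar G^{-1}(v),\qquad\beta=1/h(\zeta).$$
Since $v<1/e$, (2) gives $\zeta>q$ and $\beta\le1/h(q)\le e\sqrt q/2$. Appendix A contains the proof of the next lemma.

**Lemma 11.** *There is an absolute constant $d_0\ge14$ such that for all $d\ge d_0$ and all $q$,*
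$$\beta\asymp1+\sqrt{q/\log d}\qquad\text{and}\qquad\tfrac12ve^{-t}\le\bar G(\zeta+t\beta)\le ve^{-t}\quad(0\le t\le31).$$

*Proof of the upper bound in Theorem 4.* For $d<d_0$, use Theorem 2. For $d\ge d_0$, it suffices by Lemma 11 to prove $s^*(q,d)\le v\beta$. Since $v\beta$ decreases in $d$, it is enough to show that the step from $d$ to $d+1$ is safe when $s\ge v\beta$.

By (1) and (5), $L(\tilde\Lambda)\ge v\beta\ge L(\zeta)$, so $\tilde\Lambda\le\zeta$. The number $r_i$ is the average of $G$ over the intervals $I_{i1},\dots,I_{in}$, whose total length is $a_d(r_i)$. Jensen's inequality therefore gives
$$\frac1n\sum_ia_d(r_i)\,r_i^{d/2}\le\int_0^\Lambda G^{d/2}.$$
Combining this with (10), (11) and (1), for every $\lambda\in[\tilde\Lambda,\zeta]$ we obtain
$$d\Delta\le\frac{dJ}{\bar G(\lambda)}\le\frac{2\sqrt6\,G(\lambda)}{d^2\,\bar G(\lambda)^2\,h(\lambda)}\le\frac{G(\lambda)}{5h(\lambda)}.$$
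Taking $\lambda=\zeta$ gives $d\Delta\le\beta/5<0.4\sqrt q$, so Lemma 10 gives (A). Taking $\lambda=\tilde\Lambda$ and using $K'\le h/G$ gives $\Delta K'(\tilde\Lambda)\le1/(5d)$, which is (B). ∎

### 3.4 Discrete Market: Necessary Surplus

Fix masses $\mu_1,\dots,\mu_\tau>0$ with sum at most $q$. The *tiered market* is the uniform market built as follows.

- Tier $k$ has $\lfloor\mu_kn\rfloor$ students. One student is then removed from the last tier and ranked last by every school. We call her the *last student*.
- Every school ranks the tiers in the order $1,\dots,\tau$.
- Within a tier of size $m_k$, school $j$ ranks the students cyclically, starting from the $\lceil jm_k/n\rceil$-th.

The surplus is at least $q-\sum_k\mu_k$. With $\lambda_0=0$, consider the equations
$$\rho_k=\frac1{\lambda_k-\lambda_{k-1}}\int_{\lambda_{k-1}}^{\lambda_k}G,\qquad\lambda_k-\lambda_{k-1}=\mu_k\,a_d(\rho_k).\tag{14}$$
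They can be solved one tier at a time by the intermediate value theorem. They imply
$$\mu_k(1-\rho_k^d)=\int_{\lambda_{k-1}}^{\lambda_k}\bar G,\qquad L(\lambda_\tau)=q-\sum_k\mu_k+\sum_k\mu_k\rho_k^d.\tag{15}$$

**Lemma 12.** *For any solution of (14), the match probability of the last student tends to $1-G(\lambda_\tau)^d$ as $n\to\infty$.*

*Proof.* Let $z$ equal $\rho_k$ on tier $k$ and $G(\lambda_\tau)$ at the last student. As $j$ ranges over the schools, the relative position of any student within her tier is equidistributed on $[0,1]$ up to $O(1/n)$. Hence $\|F_d(z)-z\|_\infty=O(1/n)$.

For fixed $T$, the $T$-th iterate of $F_d$ from $z$ is thus $z+o(1)$. Both this iterate and $r$ lie between $x^{(T)}$ and $y^{(T)}$. By (6), $\|r-z\|_\infty\to0$, and Theorem 6 applies. ∎

*Proof of Proposition 5.* (i) Take one tier with $\mu_1=q$. For $d=1$ we have $\lambda_1=q$, and the limiting match probability is $\bar G(q)\ge1/e$.

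For general $d$ we have $\lambda_1\ge q$, so $1-\rho_1=(q-L(\lambda_1))/\lambda_1\ge1/(2\lambda_1)$. By (1) and (15),
$$\bar G(\lambda_1)\le q\rho_1^d\le qe^{-d/(2\lambda_1)}.$$
Distinguishing the cases $\lambda_1\ge\sqrt d$ and $\lambda_1<\sqrt d$, we get
$$1-G(\lambda_1)^d\le d\max\big\{\bar G(\sqrt d),\ qe^{-\sqrt d/2}\big\}\to0.$$

(ii) Take $q=1$ and one tier with $\mu_1=0.96$. By (15), $x=e^{-\lambda_1}$ solves
$$x=0.04+0.96\Big(1-\frac{1-x}{\log(1/x)}\Big)^d,$$
and the right side decreases in $x$.

For $d=5$ and $x=0.1115$, the right side is approximately $0.11158$, so the solution exceeds $0.1115$. For $d=6$ and $x=0.0934$, it is approximately $0.09328$, so the solution is below $0.0934$.

The limiting match probability of the last student is therefore above $1-0.8885^5>0.446$ for $d=5$, and below $1-0.9066^6<0.445$ for $d=6$. ∎

*Proof of the lower bound in Theorem 3.* Fix $w\in(w^*,1)$, put $c=\mathcal L(w)$, and take one tier with $\mu_1=q-c\sqrt q$. For $d=1$ we have $\lambda_1=\mu_1$, so $G(\lambda_1)\to\Phi(-c)$ as $q\to\infty$.

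For $d=2$ we have $\lambda_1\ge\mu_1$ and $L(\lambda_1)=c\sqrt q+\mu_1\rho_1^2$. By (13), $\lambda_1=q+O(\sqrt q)$, and so $\rho_1=R(\lambda_1)/\lambda_1=O(q^{-1/2})$. Thus $L(\lambda_1)=c\sqrt q+O(1)$, which gives $G(\lambda_1)\to\Phi(w)$.

Since $f(w)>0$, we have $\Phi(w)^2>\Phi(-c)$. By Lemma 12, for large $q$ the last student is strictly worse off with lists of length $2$ than with lists of length $1$, once $n$ is large. Hence $s^*(q,1)\ge c\sqrt q$. Let $w\downarrow w^*$. ∎

*Proof of the lower bound in Theorem 4.* Since $s^*(q,d)$ is nonincreasing in $d$, we may assume $d\ge d_0$. Put $T=30$ and $\ell=T^3d$, so that $\ell v=5T^3$. Set
$$\lambda_1=\zeta,\qquad\lambda_2=\zeta+T\beta.$$
Define $\rho_1,\rho_2,\mu_1,\mu_2$ so that (14) holds for lists of length $\ell$.

We first bound the surplus. By Lemma 11, $1-\rho_2\ge v/(5T)$, so $\rho_2^\ell\le e^{-T^2}$. By (15) and Lemma 11, $\mu_2(1-\rho_2^\ell)\le v\beta$, so $\mu_2\le2v\beta$.

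For the first tier we use $a_\ell(x)\ge\ell x^{\ell/2}$, Jensen's inequality, (1), and $g(\zeta)=v/\beta$:
$$\mu_1\rho_1^\ell\le\frac{\zeta\rho_1^{\ell/2}}\ell\le\frac1\ell\int_0^\zeta G^{\ell/2}\le\frac{2v\beta}{(\ell v)^2}\,e^{-\ell v/2}\le v\beta e^{-T^2}.$$
Also $L(\lambda_2)\ge\beta\,\bar G(\lambda_2+\beta)\ge\frac12v\beta e^{-31}$. So (15) gives
$$q-\mu_1-\mu_2\ge v\beta\big(\tfrac12e^{-31}-3e^{-900}\big)\ge e^{-32}v\beta.$$

We now compare the lengths $d$ and $\ell$ in this tiered market. With length $\ell$, the limiting match probability of the last student is at most
$$\ell\,\bar G(\lambda_2)\le5T^3e^{-T}<e^{-18}.$$

With length $d$, we have $\mu_1a_d(\rho_1)\le\zeta$, so (14) has a solution with $\lambda_1'\le\zeta$. Then $\lambda_2'\le\zeta+d\mu_2\le\zeta+10\beta$. Her limiting match probability is therefore at least
$$1-\big(1-\tfrac12ve^{-10}\big)^d\ge1-\exp(-2.5e^{-10})>e^{-10}.$$

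So some step between $d$ and $\ell$ harms her for infinitely many $n$. Hence $s^*(q,d)\ge e^{-32}v\beta$, and Lemma 11 completes the proof. ∎

## 4 Conclusions

In the large random markets studied here, spare seats decide whether longer lists can be guaranteed to help every student under a stable mechanism. With none, a student can lose almost all of her chance of being matched. With a surplus of order $1/d$ per school, no priority profile produces a loser. In uniform markets with large schools, about $0.252\sqrt q$ spare seats per school are necessary and sufficient for this guarantee at all list lengths.

We have not determined the exact critical surplus for small capacities, or the best dependence on $Q$ and $W$ in Theorem 1. It would also be useful to know whether similar guarantees hold when students choose their lists strategically.

## A Missing Proofs

*Proof of Lemma 9.* Put
$$u=-\log G,\qquad P=\lambda g/G,\qquad E=R/G,\qquad N=\lambda K'=P/u.$$
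From $(\lambda g)'=(q-\lambda)g$ we get $R=\lambda g+(\lambda-q)G$, that is, $E=P+\lambda-q$. Differentiation gives
$$\lambda u'=-P,\qquad\lambda P'=-PE,\qquad\lambda E'=\lambda-PE,\qquad\lambda N'=N(N-E).$$

By log-concavity of $G$, the function $E(\lambda)=\int_0^\lambda G(\lambda-t)/G(\lambda)\,dt$ strictly increases from $0$ to $\infty$. As $\lambda\to\infty$, the functions $P$, $u$ and $Eu$ tend to $0$, and $K'\sim h\to1$.

(i) We have $(P-Eu)'=-E'u$, so $P-Eu$ strictly decreases to $0$. Hence $N>E$ and $N'>0$. The upper bound follows from $P\le P(0+)=q$ and $G\le\lambda^q/q!$.

(ii) Since $\lambda K''/K'=N-E-1$, the sign of $K''$ is that of
$$Z=(P-Eu-u)/\lambda.$$
This is negative near $0$, where $N$ and $E$ tend to $0$, and it tends to $0$ at infinity. With $Y=1+E-\lambda+PE$, the identities above give
$$Z'=uY/\lambda^2,\qquad(GY)'=g\,(1-E^2).$$
So $GY=G+R-\lambda G+\lambda gE$ starts at $0$, increases, and then strictly decreases to its limit $1-q$.

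If $q=1$, then $Y>0$ everywhere. So $Z$ increases to $0$ and is always negative.

If $q\ge2$, then $Y$ is first positive and then negative. So $Z$ first increases and then decreases to $0$. It therefore changes sign exactly once, from negative to positive. ∎

*Proof of Lemma 10.* The left side of (A), divided by $\log(1+1/d)$, is the average of $\lambda K'(\lambda)$ over $[d\Delta,(d+1)\Delta]$ with respect to the measure $\mathrm d\lambda/\lambda$. If $d\Delta\le b$, Lemma 9(i) shows that this is at most the average over $[b,2b]$. It suffices to show that the latter average is less than $1$.

For $b=\sqrt q$ and large $q$, this follows from Lemma 9(i) and $(q!)^{1/q}\ge q/e$.

For $b=0.4\sqrt q$, we check the equivalent inequality $G(2b)^2<G(b)$. For $q=1$ its two sides are approximately $0.303$ and $0.330$. For $q=2$ they are approximately $0.098$ and $0.111$.

Let $q\ge3$ and $t=b/(q+1)\le\sqrt3/10$. For $\lambda<q+1$, the Poisson series gives
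$$1+\frac\lambda{q+1}\le\frac{G(\lambda)}{e^{-\lambda}\lambda^q/q!}\le\Big(1-\frac\lambda{q+1}\Big)^{-1}.$$
Since $(1-2t)^2(1+t)>1/2$, it follows that
$$\frac{G(2b)^2}{G(b)}\le2\,\gamma_q,\qquad\text{where }\gamma_q=\frac{(1.6\sqrt q)^q\,e^{-1.2\sqrt q}}{q!}.$$
We have $\gamma_3\approx0.444$. With $x=(q+1)^{-1/2}\le1/2$,
$$\gamma_{q+1}/\gamma_q\le1.6\sqrt e\,x\,e^{-0.6x}\le0.8\,e^{0.2}<1.$$
Hence $2\gamma_q<1$ for all $q\ge3$. ∎

*Proof of Lemma 11.* Let $x=\zeta-q$. For each $A>0$, the central limit theorem gives $\inf_q\bar G(q+A\sqrt q)>0$. Hence $x/\sqrt q\to\infty$ as $d\to\infty$, uniformly in $q$.

For $\lambda>q$, put $z=\lambda-q+1$. We have
$$\frac1{h(\lambda)}=\int_0^\infty(1+t/\lambda)^{q-1}e^{-t}\,dt.$$
Using $y-y^2/2\le\log(1+y)\le y$ and $e^{-y}\ge1-y$, we obtain
$$\frac\lambda z\Big(1-\frac q{z^2}\Big)\le\frac1h\le\frac\lambda z,\qquad\text{and so}\qquad\Big(\frac1h\Big)'=\frac z{\lambda h}-1\in\Big[-\frac q{z^2},\,0\Big].$$
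Thus $\beta(1-31q/x^2)\le1/h\le\beta$ on $[\zeta,\zeta+31\beta]$. Integrating $h=-(\log\bar G)'$ gives the stated bounds on $\bar G$ for all large $d$, uniformly in $q$.

The same estimate gives $\beta\asymp\zeta/x$. By (2),
$$\frac5d=\beta g(\zeta)\asymp\frac{\sqrt q}x\,e^{-\psi},\qquad\text{where }\psi=\int_0^x\frac t{q+t}\,dt\in\Big[\frac{x^2}{2\zeta},\frac{x^2}\zeta\Big].$$
Once $x\ge\sqrt q$, we have $x^2/\zeta\ge x/(2\sqrt q)$. So $\log(x/\sqrt q)=o(\psi)$, and $\log d\asymp x^2/\zeta$.

If $x\le q$, then $\beta\asymp q/x\asymp\sqrt{q/\log d}$ and $q/x\ge1$. If $x>q$, then $\beta\asymp1$ and $\log d\asymp x>q$. In both cases $\beta\asymp1+\sqrt{q/\log d}$. ∎
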